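# Differentially Private Blackwell and Le Cam for Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Couplings give lower bounds for private estimation. We prove a converse for Gaussian data that covers all decision problems at once. Up to logarithmic factors that do not involve the dimension, an $\varepsilon$-differentially private estimator on $n$ samples from $\mathcal N(\theta,I_d)$ is equivalent to a rule that sees only the sample mean and has $n\varepsilon$-Lipschitz log-probabilities in a truncated Euclidean metric. When $\varepsilon\ge n^{-1/2}$, an $(\varepsilon,\delta)$-differentially private estimator is equivalent to a rule whose decision regions are $1/(n\varepsilon)$ apart.

In this range, $\delta$ can therefore be reduced at logarithmic cost with $\varepsilon$ held fixed, and we determine the sample complexity of mean estimation over every closed convex set. The threshold $n^{-1/2}$ is sharp: below it, replacing $\delta$ by $\delta^2$ can raise the sample complexity from $n$ to nearly $n^{3/2}$. The equivalences extend to Bernoulli product distributions.

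## 1 Introduction

Acharya, Sun, and Zhang [ASZ21] derived private versions of the methods of Le Cam, Fano, and Assouad from one quantity, the expected Hamming distance of a coupling. They also recorded two limitations. Their Fano inequality needs an extremely small $\delta$, and for Gaussians their Assouad lemma is polynomially weaker than fingerprinting. This leaves open whether coupling distances describe the whole cost of privacy.

We settle this for the Gaussian location model, for pure privacy and for approximate privacy with $\varepsilon\ge n^{-1/2}$. Following Blackwell and Le Cam [Bla53, LC64], we fix no loss function and instead describe which output distributions a private estimator can produce. Keeping the correct dependence on $\varepsilon$ is essential. Typical rates have the form $d/\alpha^2+d/(\alpha\varepsilon)$, so privacy has a cost only when $\varepsilon$ is small, and a reduction that loses a factor $1/\varepsilon$ cannot measure it.

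*Differential privacy* [DMNS06]. An estimator $\hat\theta$ on $\mathcal X^n$ is $(\varepsilon,\delta)$-DP if
$$\Pr(\hat\theta(x)\in S)\le e^{\varepsilon}\Pr(\hat\theta(x')\in S)+\delta$$
for all events $S$ and all $x,x'$ with Hamming distance $d_{\rm Ham}(x,x')\le1$. It is $\varepsilon$-DP if this holds with $\delta=0$.

**Setting.** The samples are i.i.d. from $\mathcal N(\theta,I_d)$, with $\theta\in\mathbb R^d$ unknown. Outputs lie in a countable set $\mathcal Y$; for a separable metric loss this is arranged by rounding. A procedure may also output $\bot\notin\mathcal Y$, which counts as a failure. Throughout, $0<\varepsilon\le1$ and $\delta,\eta\in(0,1/2)$, the norm is Euclidean, and $c,C$ are absolute constants. The notation $\tilde O$ hides a logarithm of its argument. Measurable means universally measurable.

*Rules.* A *rule* is a randomized map on $\mathbb R^d$, and $u_y(z)$ denotes the probability that it outputs $y$ on input $z$. At *precision* $m$, its input is $Z\sim\mathcal N(\theta,I_d/m)$, the mean of $m$ samples.

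*Simulation.* A procedure $B$ *$\eta$-simulates* a procedure $A$ if
$$\Pr\nolimits_\theta(B\in S)\ge\Pr\nolimits_\theta(A\in S)-\eta\qquad\text{for all }\theta\in\mathbb R^d,\ S\subseteq\mathcal Y.$$
If $A$ never outputs $\bot$, this says that the output laws are within total variation distance $\eta$. In any decision problem, $B$ succeeds as often as $A$, up to $\eta$.

**Organization.** Section 2 states the two equivalences and their applications, and discusses prior work. Section 3 treats the dependence on $\delta$, and Section 4 treats convex parameter sets. Section 5 proves the equivalences. Section 6 proves the reduction for product distributions.

## 2 Results

*An observation.* The best coupling of $\mathcal N(\theta,I_d)^n$ and $\mathcal N(\theta',I_d)^n$ has expected Hamming distance $\Theta(n\min\{\|\theta-\theta'\|,1\})$. Couplings thus suggest that privacy acts at the Euclidean scale $1/(n\varepsilon)$. However, one typical sample moves the mean by about $\sqrt d/n$, so a rule that is stable at the coupling scale need not be private.

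We remove the factor $\sqrt d$ using the following fact. Given the sample mean, the mean after deleting $t$ fixed samples is Gaussian around it, with deviation about $\sqrt t/n$ in each direction, whatever $\theta$ is. Gaussian concentration is dimension-free, and it is strong enough for a union bound over all deletions.

### 2.1 $\varepsilon$-DP equivalence

Call a rule *$\lambda$-Lipschitz* if it never outputs $\bot$ and
$$u_y(z)\le e^{\lambda\min\{\|z-z'\|,1\}}\,u_y(z')\qquad\text{for all }y,z,z'.$$
For $\lambda=n\varepsilon$, the exponent is of the order of $\varepsilon$ times the coupling distance.

**Theorem 1 ($\varepsilon$-DP equivalence).**

(a) Every $\varepsilon$-DP estimator on $n$ samples with values in $\mathcal Y$ is $0$-simulated by an $n\varepsilon$-Lipschitz rule at precision $2n$.

(b) Every $\lambda$-Lipschitz rule at precision $m$ is $\eta$-simulated by an $\varepsilon$-DP estimator on $n$ samples, provided that
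$$n\ge2m\qquad\text{and}\qquad n\varepsilon\ge C\lambda\sqrt{\log(n/\eta)}.$$

The coupling inequality, imposed on a function of the sample mean, is therefore the only constraint that pure privacy places on this model.

### 2.2 $(\varepsilon,\delta)$-DP equivalence

Adding $\delta$ to the coupling inequality gives the wrong analogue. A rule that adds Gaussian noise of scale $\sqrt{\log(1/\delta)}/(n\varepsilon)$ satisfies the resulting condition, yet it beats the fingerprinting lower bound [KLSU19] by nearly $\sqrt d$. The correct condition has the same length scale, but holds in all directions simultaneously.

A rule has *margin $r$* if it has the form $z\mapsto f_\omega(z)$ for an independent random seed $\omega$, and for every $\omega$,
$$f_\omega(z),f_\omega(z')\in\mathcal Y\ \text{ and }\ f_\omega(z)\ne f_\omega(z')\quad\Longrightarrow\quad\|z-z'\|>r.$$
The rule outputs $\bot$ between its decision regions.

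**Theorem 2 ($(\varepsilon,\delta)$-DP equivalence).**

(a) Let $n\ge14/\eta$ and $\delta\le n^{-2}$. Every $(\varepsilon,\delta)$-DP estimator on $n$ samples with values in $\mathcal Y$ is $\eta$-simulated by a rule at precision $2n$ with margin
$$r=\frac{\eta}{40(n\varepsilon+\sqrt n)}.$$

(b) Every rule with margin $r$ at precision $m$ is $\eta$-simulated by an $(\varepsilon,\delta)$-DP estimator on $n$ samples, provided that
$$n\ge2m\qquad\text{and}\qquad n\varepsilon\ge C\log\frac1{\delta\eta}\cdot\Big(1+\frac{\sqrt{\log n}}r\Big).$$

For $\varepsilon\ge n^{-1/2}$ and constant $\eta$, the two parts match up to a factor $O(\log(1/\delta)\sqrt{\log n})$. Neither theorem restricts $d$, the parameter set, or the loss.

### 2.3 Applications

**Dependence on $\delta$.** Theorem 2(a) accepts a large $\delta$, while Theorem 2(b) delivers any $\delta$.

**Corollary 3.** Fix $\eta$ and let $n\ge28/\eta$. For every $\delta$, an $(\varepsilon,n^{-2})$-DP estimator on $n$ samples is $\eta$-simulated by an $(\varepsilon,\delta)$-DP estimator on
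$$\tilde O\big((n+\sqrt n/\varepsilon)\log(1/\delta)\big)$$
samples.

The term $\sqrt n/\varepsilon$ is necessary. In the *sign problem*, $\theta\in\{-\gamma,\gamma\}^d$, and the estimator must output an index $j$ of its choice together with the sign of $\theta_j$. It must be correct with probability at least $0.9$.

**Theorem 4.** Let $\gamma\in(0,1]$ and $\delta\le\min\{(\varepsilon\gamma)^3,c\}$. There is a dimension $d$ in which the sample complexity of the sign problem is
$$O\Big(\Big(\frac1{\gamma^2}+\frac1\varepsilon\Big)\log\frac1\delta\Big)\ \text{ under $(\varepsilon,\del)$-DP},\qquad\Omega\Big(\frac1{\gamma\varepsilon}\Big)\ \text{ under $(\varepsilon,\delta^2)$-DP}.$$

Take $\gamma\le\sqrt\varepsilon$ small and $\delta=(\varepsilon\gamma)^5$. Up to logarithms, the two bounds are then $n=\gamma^{-2}$ and $\sqrt n/\varepsilon$. So Corollary 3 is tight, and the term $\sqrt n$ in Theorem 2(a) cannot be removed. At $\gamma=\sqrt\varepsilon$, the gap is $n$ against $n^{3/2}$.

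**Estimation over convex sets.** Let $S(\Theta,\alpha,\varepsilon,\delta)$ be the least $n\ge1$ for which some $(\varepsilon,\delta)$-DP estimator has $\|\hat\theta-\theta\|\le\alpha$ with probability at least $0.9$ for all $\theta\in\Theta$. Let $S(\Theta,\alpha)$ be the same quantity without privacy. For small $\alpha$, this is distribution estimation in total variation distance, up to constants.

Define the *padding radius* $\rho(\Theta,\alpha)$ as the supremum of the margins of rules on $\Theta$, with values in a countable subset of $\mathbb R^d$, such that
$$\Pr\nolimits_\omega(\|f_\omega(\theta)-\theta\|\le\alpha)\ge0.95\qquad\text{for all }\theta\in\Theta.$$
Such a rule is a random family of separated clusters of radius $\alpha$ that covers each point with probability $0.95$. The definition involves neither samples nor privacy.

**Theorem 5.** Let $\Theta\subseteq\mathbb R^d$ be closed and convex. Then
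$$S(\Theta,52\alpha,\varepsilon,\delta)=O(S(\Theta,\alpha))+\tilde O\Big(\frac{\log(1/\delta)}\varepsilon\Big(1+\frac1{\rho(\Theta,\alpha)}\Big)\Big).$$
Conversely, if $n=S(\Theta,\alpha,\varepsilon,\delta)$ and $\delta\le c/n^2$, then
$$n+\frac1{\varepsilon^2}=\Omega\Big(S(\Theta,\alpha)+\frac1{\varepsilon\,\rho(\Theta,4\alpha)}\Big).$$

For $\varepsilon\ge n^{-1/2}$, the statistical cost and the privacy cost therefore add. The padding radius plays the role that packing numbers play in the $\varepsilon$-DP Fano inequality of [ASZ21].

**Lipschitz statistics.** Let $\varphi:\mathbb R^d\to\mathbb R$ be $1$-Lipschitz. Round $\varphi(z)$ to a multiple of $100r$ using uniformly shifted thresholds, and output $\bot$ within distance $r$ of a threshold. This rule has margin $r$ and outputs $\bot$ with probability $0.02$. By Theorem 2(b), $\varphi(Z)$ at precision $n/2$ can be privately simulated with error $O(\log(1/\delta)\sqrt{\log n}/(n\varepsilon))$ in every dimension, once $n\varepsilon\ge C\log(1/\delta)$. Examples include the distance to an arbitrary set and the operator norm of a matrix mean.

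**Product distributions.** Let $\mathcal B_\theta$ be the product distribution on $\{\pm1\}^d$ with mean $\theta\in[-1/2,1/2]^d$.

**Proposition 6.** Let $\beta\in(0,1/2)$ and $\ell=\log(d/\beta)$. Without knowing $\theta$, one can convert $O(\ell)$ samples from $\mathcal N(\theta,I_d)$ into one from $\mathcal B_\theta$, and $O(\ell^2)$ samples from $\mathcal B_\theta$ into one from $\mathcal N(\theta,I_d)$. Each conversion has total variation error at most $\beta$.

Applying the conversions to disjoint blocks preserves privacy. With $\beta=\eta/n$, Theorems 1 and 2 thus extend to these product distributions, with additional factors polylogarithmic in $nd/\eta$.

| Privacy | Range | Equivalent constraint on a rule |
|---|---|---|
| $\varepsilon$-DP | all $\varepsilon\le1$ | $n\varepsilon$-Lipschitz (Theorem 1) |
| $(\varepsilon,\delta)$-DP, $\delta\le n^{-2}$ | $\varepsilon\ge n^{-1/2}$ | margin $1/(n\varepsilon)$ (Theorem 2) |
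| $(\varepsilon,\delta)$-DP, $\delta\le n^{-2}$ | $n^{-1}\ll\varepsilon\ll n^{-1/2}$ | that margin is sufficient but not necessary (Theorem 4) |

*Table 1: The private Gaussian experiment, up to logarithmic factors.*

**Remark.** The simulations are not computationally efficient. We do not obtain an exact description of $(\varepsilon,\delta)$-DP in the last row, or an equivalence for general models.

### 2.4 Related and prior work

#### 2.4.1 Private Gaussian estimation

Tight rates are known for individual problems, including mean estimation [KV18, KLSU19] and mean testing [Nar22]. The lower bounds use couplings [KV18, ASZ21] or fingerprinting [BUV14, DSSUV15]. Our proof of Theorem 2(a) borrows the fingerprinting step of correlating the output with one sample. We use it to construct a rule that simulates the estimator.

The reductions of [HKMN23, AUZ23] relate privacy to robustness against corrupted samples, at a cost governed by volumes in the output space. Theorems 1 and 2 have no such cost. Lipschitz rules are instances of metric privacy [CABP13], and margins resemble the robustness certificates of [LAG+19].

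Without privacy, local entropy determines the minimax rate over convex sets [Ney23]. The padding radius is a version of the padded decomposition parameter of metric geometry [GKL03, LN05].

#### 2.4.2 Characterizations and general reductions

The closest result in spirit is the equivalence between replicable mean estimation and isoperimetric tilings [HIK+24]. For private PAC learning, recent work describes the sample complexity through a stable radius [SR27] and through the growth of edit neighborhoods [NG27].

For general tasks with finite output space, [BGH+23] reduce $\delta$ by way of replicability, using $O(n^2\log(1/\delta)/\varepsilon)$ samples; see also [BPP25]. Corollary 3 and Theorem 4 give the optimal overhead for Gaussian data, up to logarithms. The polynomial jump in Theorem 4 contrasts with the logarithmic dependence on $\delta$ for marginals [SU16].

Our constructions use propose-test-release [DL09], stability under deletions [GKK+23], Lipschitz extension of private algorithms [BCSZ18], and exponential clocks [BNS13]. Correlated sampling of this kind was applied to privacy in [GKM21].

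## 3 Dependence on $\delta$

The following form of propose-test-release is used here and in Section 5.

**Lemma 7.** Let $\beta\in(0,1/2)$ and $t=4\lceil\varepsilon^{-1}\log(1/\beta)\rceil$. Let $(H_a)$ be countably many open sets of datasets, with distributions $L_a$ on $\mathcal Y$. Suppose that $d_{TV}(L_a,L_b)\le\beta$ whenever $H_a$ and $H_b$ are within Hamming distance $t$. Then some $(\varepsilon,3\beta)$-DP algorithm has output law within total variation distance $2\beta$ of $L_a$ on every input in $H_a$, for every $a$.

*Proof.* Let $D(x)$ be the Hamming distance from $x$ to $\bigcup_aH_a$, and let $a(x)$ be the first index attaining it. Put $g(j)=1/(1+e^{\varepsilon(j-t/4)})$. If $D(x)<t/2$, sample from $L_{a(x)}$ with probability $g(D(x))$. In all other cases output $\bot$. Accuracy follows from $g(0)\ge1-\beta$.

Let $x,x'$ be neighbors. If $D(x),D(x')<t/2$, then $L_{a(x)}$ and $L_{a(x')}$ are within $\beta$. Both $g$ and $1-g$ change by a factor of at most $e^\varepsilon$, so the privacy inequality holds with $(\varepsilon,\beta)$. Otherwise both distances are at least $t/2-1$, and both runs output $\bot$ with probability at least $1-e\beta$. ∎

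For $T\subseteq[n]$, write $\bar x_{-T}$ for the mean of the samples outside $T$, and write $\bar x$ for the full mean.

### 3.1 Proof of Corollary 3

Apply Theorem 2(a) and then Theorem 2(b), each with error $\eta/2$. The intermediate rule has precision $2n$, and its margin satisfies $1/(\varepsilon r)=80(n+\sqrt n/\varepsilon)/\eta$. ∎

### 3.2 Proof of Theorem 4

**Upper bound.** Let $\beta=\delta/3$, take $t$ from Lemma 7, and set
$$k=\lceil2\gamma^{-2}\log(24/\beta)\rceil,\qquad n=k+t,\qquad d=\lceil2(t\log_2n+7)/\beta\rceil,\qquad b=\beta d/2.$$
For $\sigma\in\{\pm1\}^d$, let $H_\sigma$ consist of the datasets such that, for every $|T|=t$, fewer than $b$ coordinates $j$ satisfy $\sigma_j(\bar x_{-T})_j\le0$. This set is open. Let $L_\sigma$ be the law of $(J,\sigma_J)$ with $J$ uniform on $[d]$.

If datasets in $H_\sigma$ and $H_{\sigma'}$ are within distance $t$, they share some $\bar x_{-T}$ with $|T|=t$. Then $\sigma$ and $\sigma'$ differ in fewer than $2b=\beta d$ coordinates. So Lemma 7 applies and gives an $(\varepsilon,\delta)$-DP algorithm.

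Suppose $\theta=\gamma\sigma$. For fixed $T$, the number of wrong signs is binomial with mean at most $de^{-k\gamma^2/2}\le b/12$. By the Chernoff bound, it reaches $b$ with probability at most $2^{-b}$. Hence the sample lies outside $H_\sigma$ with probability at most $n^t2^{-b}<0.01$. The algorithm succeeds with probability at least $0.99(1-2\beta)\ge0.9$.

**Lower bound.** Consider an $(\varepsilon,\delta^2)$-DP estimator on $N$ samples and an event $S$. The function
$$h(x)=\Pr(\hat\theta(x)\in S)+\frac{\delta^2}{e^\varepsilon-1}$$
satisfies $h(x)\le e^\varepsilon h(x')$ for neighbors. Changing the law of one sample by $\gamma$ in total variation therefore multiplies $\mathbb Eh$ by at most $1+(e^\varepsilon-1)\gamma\le e^{2\varepsilon\gamma}$.

Let $\sigma^j$ be $\sigma$ with coordinate $j$ flipped. The corresponding Gaussians are within total variation distance $\gamma$, so
$$\Pr\nolimits_{\gamma\sigma}(\hat\theta=(j,\sigma_j))\le e^{2N\varepsilon\gamma}\Big(\Pr\nolimits_{\gamma\sigma^j}(\hat\theta=(j,\sigma_j))+\frac{\delta^2}\varepsilon\Big).$$
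Sum over $j$ and average over $\sigma$. The events on the right are errors, which gives
$$0.9\le e^{2N\varepsilon\gamma}(0.1+d\delta^2/\varepsilon).$$
Our choices satisfy $d=O(\log^2(1/\delta)/(\varepsilon\delta))$ and $\varepsilon\ge\delta^{1/3}$. Thus $d\delta^2/\varepsilon=O(\delta^{1/3}\log^2(1/\delta))$, which is at most $0.1$ when $c$ is small. It follows that $N=\Omega(1/(\varepsilon\gamma))$. ∎

## 4 $(\varepsilon,\delta)$-DP estimation over convex sets

### 4.1 Proof of Theorem 5

We first show that a non-private estimator can be made Lipschitz at constant cost. The pairwise tests in the proof follow Le Cam and Birgé [Bir83].

**Lemma 8.** Let $m=S(\Theta,\alpha)$. There is a $2$-Lipschitz map $\psi:\mathbb R^d\to\Theta$ such that, for every $\theta\in\Theta$ and $Z\sim\mathcal N(\theta,I_d/(1600m))$,
$$\Pr(\|\psi(Z)-\theta\|\le51\alpha)\ge0.99.$$

*Proof.* Let $V$ be a maximal $3\alpha$-separated subset of $\Theta$. Suppose $j\ge2$ of its points lie in a ball of radius $R$. From $m$ samples, a uniformly chosen one can be identified with probability $0.9$, while the mutual information is at most $mR^2/2$. Fano's inequality gives
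$$mR^2/2\ge0.9\log j-0.326\ge0.4\log j.\tag{1}$$

For $v\in V$, define
$$G_v=\{z:\langle z-v,w-v\rangle\le\|w-v\|^2/4\ \text{ for all }w\in V\text{ with }\|w-v\|\ge24\alpha\}.$$
Choose $v$ within $3\alpha$ of $\theta$. Each such $w$ satisfies $\langle\theta-v,w-v\rangle\le\|w-v\|^2/8$. Order $V$ by distance from $v$. The Gaussian tail bound and (1) give
$$\Pr(Z\notin G_v)\le\sum_{w\ne v}e^{-1600m\|w-v\|^2/128}\le\sum_{j\ge2}j^{-10}<0.01.$$

If $z\in G_v$, $z'\in G_w$, and $\|v-w\|\ge24\alpha$, adding the two defining inequalities gives $\langle z'-z,w-v\rangle\ge\|w-v\|^2/2$. Hence, for all $z\in G_v$ and $z'\in G_w$,
$$\|v-w\|\le\max\{24\alpha,\,2\|z-z'\|\}.\tag{2}$$

Take a maximal $12\alpha$-separated subset of $\bigcup_vG_v$, and map each of its points $z_0$ to some $v(z_0)$ with $z_0\in G_{v(z_0)}$. This map is $2$-Lipschitz by (2). Kirszbraun's theorem [Kir34] states that a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Let $\psi$ be such an extension, followed by projection onto $\Theta$.

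Every $z\in G_v$ lies within $12\alpha$ of some $z_0$. By (2), $\|\psi(z)-v\|\le24\alpha+24\alpha$. ∎

**Upper bound.** Take a rule $f_\omega$ from the definition of $\rho(\Theta,\alpha)$, with margin $r=\min\{\rho(\Theta,\alpha)/2,1\}$. The rule $f_\omega\circ\psi$ has margin $r/2$. At precision $1600m$, it has error at most $52\alpha$ with probability at least $0.94$. Apply Theorem 2(b) with $\eta=0.04$.

**Lower bound.** Clearly $n\ge S(\Theta,\alpha)$. Run the private estimator on $K$ disjoint blocks, where $K$ is a large constant. Return an estimate that is within $2\alpha$ of more than half of the estimates, or an arbitrary point if there is none. Round it to a countable dense set. This estimator is $(\varepsilon,\delta)$-DP and has error at most $4\alpha$ with probability $0.98$.

Theorem 2(a), with $\eta=0.03$, gives a rule $f_\omega$ with margin $\Omega(1/(n\varepsilon+\sqrt n))$. Add a standard Gaussian vector $G$ to its seed. The rule $\theta\mapsto f_\omega(\theta+G/\sqrt{2Kn})$ has the same margin, and has error at most $4\alpha$ with probability $0.95$. Therefore
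$$\frac1{\varepsilon\rho(\Theta,4\alpha)}=O\Big(n+\frac{\sqrt n}\varepsilon\Big)=O\Big(n+\frac1{\varepsilon^2}\Big).\qquad∎$$

### 4.2 Two examples

*The whole space.* Consider a rule on $\mathbb R^d$ with margin $r$ and clusters of radius $\alpha$. The $r/2$-neighborhoods of the clusters are disjoint. By the Brunn–Minkowski inequality, each has at least $(1+r/(2\alpha))^d$ times the volume of its cluster. Averaging over a growing ball gives $0.95(1+r/(2\alpha))^d\le1$, so $\rho(\mathbb R^d,\alpha)=O(\alpha/d)$. Theorem 5 then recovers the fingerprinting bound $\Omega(d/(\alpha\varepsilon))$ for $\varepsilon\ge C\alpha/d$.

*The unit $\ell_1$ ball.* Let $\alpha\le1$, $s=\alpha^2/2$, and $r=s^2/80$, and let $U$ be uniform on $[0,1]$. Round each $|\theta_j|$ to $s\max\{0,\lfloor|\theta_j|/s-U\rfloor\}$, keeping its sign. The squared error is at most $2s\|\theta\|_1\le\alpha^2$.

Output $\bot$ if some coordinate is within $r$ of a rounding threshold. Only the at most $2/s$ coordinates of size at least $s/2$ can cause this, each with probability at most $2r/s$. Hence $\rho\ge\alpha^4/320$ in every dimension. The packing number at a small constant scale is at least $d$, so packing numbers cannot replace $\rho$ in Theorem 5.

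## 5 Proof of Theorems

We use two standard dimension-free facts [Led01].

**(G1)** If $F$ is a $\sigma$-Lipschitz function of a standard Gaussian vector, then $\mathbb Ee^{h(F-\mathbb EF)}\le e^{h^2\sigma^2/2}$ for all real $h$. In particular, $\Pr(|F-\mathbb EF|\ge h)\le2e^{-h^2/(2\sigma^2)}$ for $h>0$.

**(G2)** If $\mu=\mathcal N(z,s^2I_d)$ and $\mu(A)\ge\beta$ with $\beta\le1/2$, then the open $2s\sqrt{2\log(1/\beta)}$-neighborhood of $A$ has measure at least $1-\beta$.

*Deleting samples.* For $|T|=t\le n/2$, the vector $\bar X_{-T}-\bar X$ is centered, Gaussian, and uncorrelated with $\bar X$. Thus, for every $\theta$,
$$\bar X_{-T}\mid\bar X\ \sim\ \mathcal N(\bar X,s_t^2I_d),\qquad s_t^2=\frac1{n-t}-\frac1n\le\frac{2t}{n^2}.\tag{3}$$

*From an estimator to a rule.* Let $G_1,\dots,G_n$ be independent standard Gaussian vectors with mean $\bar G$. Let $K_z$ be the law of the dataset
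$$X_i=z+G_i-(1-2^{-1/2})\bar G.$$
Under $K_z$, the mean is $\mathcal N(z,I_d/(2n))$. It is independent of the residuals $X_i-\bar X$, which have the same law as for i.i.d. samples. So if $z\sim\mathcal N(\theta,I_d/(2n))$, the dataset has law $\mathcal N(\theta,I_d)^n$. Consequently the rule
$$u_y(z)=\Pr\nolimits_{X\sim K_z}(\hat\theta(X)=y)\tag{4}$$
$0$-simulates $\hat\theta$ at precision $2n$. Each $u_y$ is smooth, and is either positive everywhere or identically zero. We discard outputs of the second kind.

Put $\xi_i=X_i+\bar X-2z$. Under $K_z$, we have $\operatorname{Cov}(X_i,X_j)=(\mathbb 1\{i=j\}-\frac1{2n})I_d$, and hence $\operatorname{Cov}(\xi_i,X_j)=\mathbb 1\{i=j\}I_d$. Therefore
$$\xi_i\sim\mathcal N(0,(1+1/n)I_d)\ \text{ is independent of }X_{-i}=(X_j)_{j\ne i}.\tag{5}$$
Since $\sum_i\xi_i=2n(\bar X-z)$, we also have
$$\frac{dK_{z+v}}{dK_z}=\exp\Big(\sum_{i=1}^n\langle v,\xi_i\rangle-n\|v\|^2\Big).\tag{6}$$

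### 5.1 Proof of the $\varepsilon$-DP equivalence (Theorem 1)

**Part (a).** Use the rule (4). Fix $y$ and a unit vector $v$, and let $h(x)=\Pr(\hat\theta(x)=y)$. By (6),
$$\langle v,\nabla u_y(z)\rangle=\sum_i\mathbb E[\langle v,\xi_i\rangle h(X)].$$
Given $X_{-i}$, the values of $h$ lie in an interval $[h_0,e^\varepsilon h_0]$. By (5), $\langle v,\xi_i\rangle$ is conditionally centered, and its positive part has mean at most $1/\sqrt\pi$. Thus
$$\mathbb E[\langle v,\xi_i\rangle h\mid X_{-i}]\le\frac{(e^\varepsilon-1)h_0}{\sqrt\pi}\le\varepsilon\,\mathbb E[h\mid X_{-i}].$$
It follows that $\|\nabla\log u_y\|\le n\varepsilon$. Group privacy gives $u_y(z)\le e^{n\varepsilon}u_y(z')$ for all $z,z'$. So the rule is $n\varepsilon$-Lipschitz.

**Part (b).** Discard outputs with $u_y\equiv0$. Put $a=\varepsilon/4$ and $\kappa^2=32\log(6en/\eta)$. For large $C$, the hypothesis gives $\lambda\le an/\kappa$. For $m\le k\le n$, define
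$$u^k_y(z)=\mathbb E\,u_y\big(z+\sqrt{1/m-1/k}\;G\big),$$
where $G$ is standard Gaussian. Each $u^k$ is a $\lambda$-Lipschitz rule, and $u^n$ applied to $\bar X$ has the output law that we want.

For $1\le t=|T|\le n/2$, put
$$L_{y,T}(x)=\log\frac{u^{n-t}_y(\bar x_{-T})}{u^n_y(\bar x)}.$$
Call $x$ *$y$-regular* if $|L_{y,T}(x)|<a|T|$ for all such $T$. Any two $y$-regular datasets satisfy
$$|\log u^n_y(\bar x)-\log u^n_y(\bar x')|\le2a\,d_{\rm Ham}(x,x').\tag{7}$$
At distance at most $n/2$, this follows by deleting the samples where they differ. At larger distances, it follows from $\lambda\le an$.

*The estimator.* Define
$$w_y(x)=\sup_{x'\ y\text{-regular}}u^n_y(\bar x')\,e^{-2a\,d_{\rm Ham}(x,x')},$$
with an empty supremum equal to zero. Output $y$ with probability proportional to $w_y(x)$. The total weight is at most $e^\lambda$. Each weight changes by a factor of at most $e^{2a}$ between neighbors. By (9) below, the total is positive somewhere, and hence everywhere. The estimator is therefore well defined and $\varepsilon$-DP, since $4a=\varepsilon$.

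*Accuracy.* We claim that
$$|w_y(x)-u^n_y(\bar x)|\le u^n_y(\bar x)\sum_T\big(1+e^{L_{y,T}(x)}\big)\,\mathbb 1\{|L_{y,T}(x)|\ge a|T|\}.\tag{8}$$
If $x$ is $y$-regular, the left side is zero by (7). Otherwise the sum is at least $1$, which handles the case $w_y(x)\le u^n_y(\bar x)$.

For the other case, let a $y$-regular $x'$ differ from $x$ on $T$. If $|T|>n/2$, its contribution to $w_y(x)$ is at most $u^n_y(\bar x)$. If $|T|\le n/2$, its contribution is at most $u^n_y(\bar x)e^{L_{y,T}(x)-a|T|}$, which exceeds $u^n_y(\bar x)$ only when $L_{y,T}(x)>a|T|$. This proves (8).

Condition on $\bar X$, and write $L=L_{y,T}(X)$. By (3), $\mathbb Ee^L=1$, and $L$ is a $\sigma$-Lipschitz function of a standard Gaussian vector with $\sigma^2\le2a^2t/\kappa^2$. Jensen's inequality and (G1) give $-at/2\le-\sigma^2/2\le\mathbb EL\le0$. Applying (G1) again,
$$\Pr(|L|\ge at)\le2e^{-\kappa^2t/16},\qquad(\mathbb Ee^{2L})^{1/2}\le e^{\sigma^2}\le e^t.$$
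By Cauchy–Schwarz,
$$\mathbb E\big[(1+e^L)\mathbb 1\{|L|\ge at\}\big]\le3e^{t-\kappa^2t/32}=3\Big(\frac\eta{6n}\Big)^t.$$
There are at most $n^t$ sets of size $t$. Summing (8) over $y$ gives
$$\mathbb E\|w(X)-u^n(\bar X)\|_1\le3\sum_{t\ge1}(\eta/6)^t\le\eta.\tag{9}$$
Finally, the normalized weights are within total variation distance $\|w(X)-u^n(\bar X)\|_1$ of $u^n(\bar X)$. ∎

### 5.2 Proof of the $(\varepsilon,\delta)$-DP equivalence (Theorem 2)

For part (a), the main step is to let every output choose its own worst perturbation.

**Lemma 9.** Let $\hat\theta$ be $(\varepsilon,n^{-2})$-DP with $n\ge2$, and let $r\le n^{-1/2}$. For the rule (4), put $u^-_y(z)=\min_{\|v\|\le r}u_y(z+v)$. Then, for every $z$,
$$\sum_yu^-_y(z)\ge1-17(n\varepsilon+\sqrt n)r-\frac7n.$$

*Proof.* Fix $z$ and choose a minimizer $v_y$ for each $y$. Draw $X\sim K_z$ and $Y=\hat\theta(X)$, and set $a_i=\langle v_Y,\xi_i\rangle$. By (6),
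$$\sum_yu^-_y(z)=\mathbb E\exp\Big(\sum_ia_i-n\|v_Y\|^2\Big)\ge e^{-nr^2}\,\mathbb E\exp\Big(\sum_ia_i\Big).\tag{10}$$

Let $Y_i$ be the output when $X_i$ is replaced by $0$, and set $a_i'=\langle v_{Y_i},\xi_i\rangle$. By (5), given $Y_i$, the variable $a_i'$ is a centered Gaussian with variance at most $2r^2$. For any function $h$ with values in $[0,B]$, privacy gives
$$e^{-\varepsilon}\mathbb Eh(X,Y_i)-\frac B{n^2}\ \le\ \mathbb Eh(X,Y)\ \le\ e^\varepsilon\mathbb Eh(X,Y_i)+\frac B{n^2}.\tag{11}$$

Let $\tau=\sqrt{8\log n}$, and let $\mathcal E$ be the event that $|a_i|\le\tau r$ for all $i$. By (11),
$$\Pr(\mathcal E^c)\le n\big(2e\cdot e^{-\tau^2/4}+n^{-2}\big)\le7/n.$$
Let $b_i$ be $a_i$ clipped to $[-\tau r,\tau r]$. The positive and negative parts of the clipped $a_i'$ have the same mean, which is at most $r/\sqrt\pi$. Applying (11) to each part gives
$$\mathbb Eb_i\ge-\frac{(e^\varepsilon-e^{-\varepsilon})r}{\sqrt\pi}-\frac{2\tau r}{n^2}\ge-2\varepsilon r-\frac{2\tau r}{n^2}.$$

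On $\mathcal E$ we have $a_i=b_i$, and always $|\sum_ib_i|\le n\tau r$. Using $e^x\ge1+x$,
$$\mathbb E\exp\Big(\sum_ia_i\Big)\ge\mathbb E\Big[\mathbb 1_{\mathcal E}\Big(1+\sum_ib_i\Big)\Big]\ge1-\frac7n-2n\varepsilon r-9\tau r.$$
Substitute this into (10), and use $9\tau\le16\sqrt n$ and $nr^2\le\sqrt n\,r$. ∎

**Part (a).** Let the seed $\omega$ consist of independent rate-one exponential variables $(E_y)$. Set $f_\omega(z)=y$ if
$$\frac{E_y}{u^-_y(z)}<\frac{E_{y'}}{u_{y'}(z)}\qquad\text{for all }y'\ne y,\tag{12}$$
and set $f_\omega(z)=\bot$ if no $y$ qualifies.

Suppose $y$ qualifies at $z$, a different $y'$ qualifies at $z'$, and $\|z-z'\|\le r$. Then
$$\frac{E_y}{u_y(z')}\le\frac{E_y}{u^-_y(z)}<\frac{E_{y'}}{u_{y'}(z)}\le\frac{E_{y'}}{u^-_{y'}(z')}<\frac{E_y}{u_y(z')},$$
a contradiction. So the rule is well defined and has margin $r$.

The infimum of the right sides of (12) is exponential with rate $1-u_y(z)$. Hence
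$$\Pr(f_\omega(z)=y)=\frac{u^-_y(z)}{u^-_y(z)+1-u_y(z)}\ge u^-_y(z).$$
For the stated $r$ and $n$, Lemma 9 gives $\sum_y(u_y(z)-u^-_y(z))\le\eta$ for every $z$. Thus $f_\omega$ $\eta$-simulates the rule (4), and therefore the estimator.

**Part (b).** Let $\beta=\min\{\eta/5,\delta/3\}$, and take $t$ from Lemma 7. For large $C$, the hypothesis gives
$$t\le n/2\qquad\text{and}\qquad r\ge12t\sqrt{\log n}/n.\tag{13}$$
Since $n-t\ge m$, we may assume that the rule has precision $n-t$. To arrange this, put the missing Gaussian noise into the seed; translations preserve the margin.

Fix $\omega$. Let $A_y=f_\omega^{-1}(y)$, and let $B_y$ be its open $r/2$-neighborhood. The sets $B_y$ are disjoint. Define the open sets
$$H_y=\{x:\bar x_{-T}\in B_y\text{ for all }|T|=t\}.$$
Datasets within Hamming distance $t$ share some $\bar x_{-T}$, so distinct sets $H_y$ are more than $t$ apart. Apply Lemma 7 with $L_y$ the point mass at $y$. The resulting estimator is $(\varepsilon,\delta)$-DP for every $\omega$, and hence also for random $\omega$.

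For accuracy, fix a set $T_0$ of size $t$. The variable $Y^*=f_\omega(\bar X_{-T_0})$ has the output law of the rule. It suffices to prove
$$\Pr(Y^*\ne\bot\text{ and }X\notin H_{Y^*})\le3\beta,\tag{14}$$
because Lemma 7 then bounds the simulation error by $5\beta\le\eta$.

Condition on $\omega$ and $\bar X$. By (3), all the vectors $\bar X_{-T}$ with $|T|=t$ have the same law $\mu=\mathcal N(\bar X,s_t^2I_d)$. Put $\beta_1=\beta n^{-t}$, so that $\log(1/\beta_1)\le2t\log n$. By (13) and (G2), the open $r/2$-neighborhood of any set of $\mu$-measure at least $\beta$ has measure at least $1-\beta_1$. There are two cases.

*Some $A_y$ has measure at least $\beta$.* By a union bound over $T$, we have $X\in H_y$ with probability at least $1-\beta$. On that event $\bar X_{-T_0}\in B_y$, so $Y^*\in\{y,\bot\}$. This gives (14).

*Every $A_y$ has measure less than $\beta$.* Suppose that their total measure exceeded $3\beta$. Some finite union of them would then have measure in $[\beta,2\beta)$. Its $r/2$-neighborhood would have measure at least $1-\beta_1$ and would miss the remaining sets, whose total measure exceeds $\beta$. This is impossible. Thus $\Pr(Y^*\ne\bot)\le3\beta$, which again gives (14). ∎

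## 6 Proof of the reduction for product distributions (Proposition 6)

It suffices to treat one coordinate, with error $e^{-\Omega(k)}$, and then take $k=\lceil C\ell\rceil$.

*Gaussian to Bernoulli.* Average $k$ samples, clip the average to $[-1,1]$, and draw a sign with that mean. Since $|\theta|\le1/2$, clipping changes the expectation by $e^{-\Omega(k)}$.

*Bernoulli to Gaussian.* We use a Bernoulli factory in the spirit of [KO94]. Let $\phi$ be the standard Gaussian density, and expand
$$\frac{\phi(x-\theta/\sqrt k)}{\phi(x)}=e^{\theta x/\sqrt k-\theta^2/(2k)}=1+\sum_{j\ge1}a_j(x)\theta^j.$$
The coefficients satisfy
$$\int a_j\phi=0,\qquad1+\sum_{j\ge1}|a_j(x)|\le e^{|x|/\sqrt k+1/(2k)}.\tag{15}$$
On $I=[-\sqrt k/2,\sqrt k/2]$, the last expression is at most $2$ for $k\ge3$. So for any signs $s_1,\dots,s_k$, the function
$$g_s(x)=\mathbb 1_I(x)\,\phi(x)\Big(1+\sum_{j=1}^ka_j(x)s_1\cdots s_j\Big)$$
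is nonnegative. By (15) and the Gaussian tail bound, its integral is $1\pm e^{-\Omega(k)}$, uniformly in $s$. Given $k$ observed signs, sample from the normalized $g_s$.

We have $\mathbb E[s_1\cdots s_j]=\theta^j$, and on $I$ the terms with $j>k$ sum to at most $2^{-k}$ in absolute value. The output is therefore within $e^{-\Omega(k)}$ of $\mathcal N(\theta/\sqrt k,1)$. Repeat independently $k$ times, add the results, and divide by $\sqrt k$. This uses $k^2$ signs and produces $\mathcal N(\theta,1)$ up to error $e^{-\Omega(k)}$. ∎
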